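\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bK}{\overline{\mathcal{K}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\opt}{\varepsilon_{\mathrm{opt}}}

\begin{document}
\begin{frontmatter}
\title{Total Error Analysis of Deep Splitting for Heat Equations with Gradient-Dependent Lipschitz Nonlinearities}
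\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The deep splitting method fits a neural network by least squares at each of $N$ time steps. It then inserts the gradient of that network into the nonlinearity, although the loss never measured this gradient. For this reason the available error estimate requires $\Gamma^2\ll N$, where $\Gamma$ bounds the first two derivatives of the networks. We consider $d$-dimensional heat equations with Lipschitz data and convex combinations of tanh networks with free biases. For these we replace the requirement by $d+\log(N\Gamma)\lesssim N/\log N$. The reason is that least squares over a convex, translation invariant class controls the gradient automatically. Our bound involves only the $L^2$ approximation error of the true solution, with no factor of $N$. If the data grow at most polynomially in $d$, the Lipschitz constant in the solution and its gradient is fixed, and the solution can be approximated by networks of polynomial size and polynomial derivative bounds, then polynomially many neurons and samples suffice. We verify the last condition for approximable data whose gradient dependence is Lipschitz in a weighted $\ell^1$ sense. An example shows that without translation invariance the old requirement is necessary up to logarithms. The cost of minimizing the empirical risk is not addressed.
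\end{abstract}
\end{frontmatter}

\section{Introduction}
Parabolic partial differential equations (PDEs) whose nonlinearity depends on the gradient arise in stochastic control and in nonlinear pricing. We study
\begin{equation}\label{eq:PDE}
\left\{\begin{aligned}
\partial_tu+\tfrac12\Delta u+f(t,x,u,\nabla u)&=0, && (t,x)\in[0,T)\times\R^d,\\
u(T,x)&=g(x), && x\in\R^d.
\end{aligned}\right.
\end{equation}
Let $W$ be a $d$-dimensional Brownian motion, let $\eta$ be an independent random vector, and put $X_t=\eta+W_t$. The task is to compute $u(t,\cdot)$ in mean square under the law of $X_t$. When $\eta$ is uniform on $[a,b]^d$, this gives $u(0,\cdot)$ on the whole cube.

The pair $(u(t,X_t),\nabla u(t,X_t))$ solves a backward stochastic differential equation (BSDE)~\cite{pardoux92}, and several deep learning methods start from this fact. The deep BSDE method~\cite{han2018} solves one global optimization problem. Deep backward dynamic programming (DBDP)~\cite{hure2020} moves backward in time and trains one network for $u$ and another for $\nabla u$ at each step. The deep splitting (DS) method~\cite{beck2021} is the simplest of the three. Each step is an ordinary regression for $u$, and the gradient is obtained by differentiating the trained network.

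In practice these losses are replaced by sample means, which is called empirical risk minimization (ERM). For linear Kolmogorov equations with affine coefficients and approximable data, Berner et al.~\cite{berner2020} proved that ERM needs only polynomially many parameters and samples. Ouyang, Xiao and Wang~\cite{ouyang2024} took up the nonlinear case. They split the total error of DBDP into scheme, approximation and generalization errors, and bounded the last under Monte Carlo (MC) and quasi-Monte Carlo (QMC) sampling. Their polynomial sample bound concerns a single step. It assumes that the regression target, which depends on the networks trained earlier, can be approximated efficiently, and they note that this is hard to check. They also observe that the generalization error is missing from the studies~\cite{beck2021,germain2022} of DS.

For DS there is a more basic obstacle. A small $L^2$ loss says nothing about the gradient, and a wrong gradient enters $f$ at the next step. Germain et al.~\cite{germain2022} deal with this by bounding the first two derivatives of all networks in the class, say by $\Gamma$. With $N$ time steps, their estimate contains a term of order $\Gamma^2/N$, and also $N$ times the summed approximation errors of the regression targets. The first term asks for a small class and the second for a large one. The full error analysis of Neufeld et al.~\cite{neufeld2025} treats nonlinearities that do not depend on the gradient. For gradient-dependent equations there are nonlinear MC algorithms of polynomial cost~\cite{hutzenthaler2022,beretti2026} and existence theorems for small networks~\cite{neufeld2024}, but these do not describe the result of training.

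We analyze DS for Lipschitz $f$ and $g$ and for convex combinations of tanh networks with free biases. This architecture includes networks with one hidden layer and $\ell^1$-bounded output weights. The results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:total} bounds the error in $u$ and in $\nabla u$ with no term $\Gamma^2/N$. The bound $\Gamma$ may be almost exponential in $N$. The approximation error is that of the true solution, in $L^2$ only, and it is not multiplied by $N$.
\item Theorem~\ref{thm:mc} adds finite width and MC sampling. In particular, DS with one hidden layer converges for every equation~\eqref{eq:PDE} with Lipschitz data, provided the width, the sample size and the training accuracy grow fast enough.
\item Theorem~\ref{thm:cod} gives network and sample sizes polynomial in $d$ and in the inverse accuracy for the whole recursion, under an approximation assumption on the true solution. Proposition~\ref{prop:mlp} verifies this assumption under a weighted $\ell^1$ Lipschitz condition like that of~\cite{hutzenthaler2022,neufeld2024}.
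\item Theorem~\ref{thm:cfl} gives convex classes, not translation invariant, which contain the exact solution and on which exactly trained DS fails. There $\Gamma^2/N=O(\log^3N)$.
\end{itemize}
As far as we know, these are the first full error analysis and the first polynomial sample bound for DS with a nonlinear dependence on the gradient.

The mechanism is simple. A closed convex class that is invariant under translations is also invariant under the heat semigroup. A smoothed copy of the minimizer is therefore a competitor in the regression, and the resulting optimality condition is an estimate of the gradient. This adapts to the law of $X_t$ a classical principle for invariant convex sets of semigroups, see Ouhabaz~\cite{ouhabaz1996}. Convex classes were used in backward regression by Egloff~\cite{egloff2005}. The passage to finite width is Maurey's sampling argument~\cite{barron1993}.

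Section~\ref{sec:pre} describes the networks and the scheme. Section~\ref{sec:total} bounds the total error, and Section~\ref{sec:gen} treats the generalization error and the dependence on the dimension. Section~\ref{sec:examples} contains two counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Solving nonlinear PDEs by deep splitting}\label{sec:pre}
Let $N\ge2$, $h=T/N$ and $t_i=ih$. The Euclidean norm is written $|\cdot|$. We put
\[
\langle\phi,\psi\rangle_t=\E[\phi(X_t)\psi(X_t)],\qquad \|\phi\|_t^2=\E|\phi(X_t)|^2,\qquad \|\phi\|_{t,4}^4=\E|\phi(X_t)|^4,
\]
and shorten the subscript $t_i$ to $i$. The heat semigroup is $P_s\phi(x)=\E\,\phi(x+W_s)$. Since $\nabla P_s\phi(x)=\E[\phi(x+W_s)W_s]/s$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
|P_s\phi|^2+s|\nabla P_s\phi|^2\le P_s(\phi^2).
\end{equation}

\subsection{Neural networks}
\begin{Definition}
A network with $S$ neurons is a function $\phi=c_0+\sum_{k=1}^Sc_k\psi_k$, where
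\[
\psi_k(x)=\tanh\Big(w_k\cdot x+\sum_{j<k}a_{kj}\psi_j(x)+b_k\Big),\qquad 1\le k\le S.
\]
For $\Gamma\ge1$, let $\cB_{S,\Gamma}$ be the set of networks with at most $S$ neurons such that
\begin{equation}\label{eq:Gamma}
|\phi|\le\Gamma,\qquad|\nabla\phi|\le\Gamma,\qquad|\Delta\phi|\le\Gamma\qquad\text{on }\R^d.
\end{equation}
A \emph{base class} is a nonempty set $\cB\subset\cB_{S,\Gamma}$ that is translation invariant, meaning that $\phi(\cdot+a)\in\cB$ for all $\phi\in\cB$ and $a\in\R^d$. The corresponding networks with $n$ branches are
\[
\cN_n=\Big\{\sum_{k=1}^n\lambda_k\phi_k:\ \phi_k\in\cB,\ \lambda_k\ge0,\ \sum_{k=1}^n\lambda_k=1\Big\}.
\]
\end{Definition}
A translation only changes the biases $b_k$. For $R\ge1$, the following are thus base classes.
\begin{enumerate}
\item[(a)] The neurons $c\tanh(w\cdot x+b)$ with $|c|,|w|\le R$ and $b\in\R$, for which $\Gamma=R^3$. Then $\cN_n$ consists of the networks $\sum_{k\le n}c_k\tanh(w_k\cdot x+b_k)$ with $\sum_k|c_k|\le R$ and $|w_k|\le R$.
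\item[(b)] The fully connected networks of depth $D\ge2$ and width $l\ge d$, with free hidden biases and all other parameters bounded by $R$. By the chain rule one may take $\Gamma=D(Rl)^{2D}$.
\item[(c)] The whole of $\cB_{S,\Gamma}$.
\end{enumerate}

\begin{Definition}
A set $\cK\subset C^2(\R^d)$ is \emph{admissible} with constant $\Gamma\ge1$ if it is nonempty, convex and translation invariant, and its members satisfy~\eqref{eq:Gamma}.
\end{Definition}
The convex hull $\cK=\bigcup_n\cN_n$ of any base class is admissible.

\subsection{The DS scheme}
\begin{Assumption}\label{ass:lip}
We have $\E|\eta|^4<\infty$, and there are $C_f\ge0$ and $L\ge1$ such that
\begin{gather*}
|f(t,x,y,z)-f(t',x',y',z')|\le L\big(|t-t'|^{1/2}+|x-x'|\big)+C_f\big(|y-y'|+|z-z'|\big),\\
|g(x)-g(x')|\le L|x-x'|,\qquad |g(0)|+|f(0,0,0,0)|\le L.
\end{gather*}
\end{Assumption}
We set $M=L\big(d+(\E|\eta|^4)^{1/4}\big)$. Unless stated otherwise, $C$ denotes a constant that depends only on $T$ and $C_f$.

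Write $u_t=u(t,\cdot)$ and $F_t=f(t,\cdot,u_t,\nabla u_t)$. By the solution of~\eqref{eq:PDE} we mean the usual mild solution given by Picard iteration. It is continuous, has a bounded spatial gradient, and satisfies $u_T=g$ and
\begin{equation}\label{eq:mild}
u_s=P_{t-s}u_t+\int_s^tP_{\tau-s}F_\tau\dd\tau,\qquad0\le s\le t\le T.
\end{equation}
The heat and Black--Scholes equations of~\cite{ouyang2024}, with drift $\mu$ and volatility $\sigma>0$, take the form~\eqref{eq:PDE} in the coordinates $(x_k-\mu t)/\sigma$ and, for $x_k>0$, $(\log x_k-(\mu-\sigma^2/2)t)/\sigma$. Our results apply to them when the networks and Assumption~\ref{ass:lip} are taken in those coordinates.

The DS scheme~\cite{beck2021} is the following.
\begin{itemize}
\item Set $U_N=g$.
\item For $i=N-1,\dots,0$, form $\xi_{i+1}=U_{i+1}+hf(t_{i+1},\cdot,U_{i+1},\nabla U_{i+1})$ and choose a network $U_i$ that approximately minimizes
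\[
\cL_i(\phi)=\E\big|\xi_{i+1}(X_{t_{i+1}})-\phi(X_{t_i})\big|^2.
\]
\end{itemize}
Trained networks are held fixed in $\cL_i$ and in the norms $\|\cdot\|_i$. Up to a constant, $\cL_i(\phi)$ equals $\|\phi-V_i\|_i^2$, where $V_i=P_h\xi_{i+1}$.

\section{Total error of DS}\label{sec:total}
For an admissible set $\cK$ and functions $U_0,\dots,U_{N-1}\in\cK$, define
\begin{gather*}
\cE=\max_{0\le i<N}\|U_i-u_i\|_i^2+h\sum_{i=1}^{N-1}\|\nabla U_i-\nabla u_i\|_i^2,\\
\cA=\max_{0\le i<N}\inf_{\phi\in\cK}\|\phi-u_i\|_i,\qquad\delta_i=\cL_i(U_i)-\inf_{\phi\in\cK}\cL_i(\phi).
\end{gather*}
These are the total error, the approximation error of the true solution, and the excess loss at step $i$.

\begin{theorem}\label{thm:total}
Let Assumption~\ref{ass:lip} hold and let $\cK$ be admissible with constant $\Gamma$. There are $C_0$ and $C$, depending only on $T$ and $C_f$, such that if
\begin{equation}\label{eq:Ncond}
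N\ge C_0\big(d+\log(N\Gamma)\big)\log N,
\end{equation}
then for all $U_0,\dots,U_{N-1}\in\cK$,
\begin{equation}\label{eq:total}
\cE\le C\Big(\frac{M^2}{N}+M\cA+\cA^2+N\sum_{i=0}^{N-1}\delta_i+\frac{\Gamma}{N}\sum_{i=0}^{N-1}\sqrt{\delta_i}\Big).
\end{equation}
\end{theorem}
The theorem is deterministic, so it applies to any optimizer and to MC or QMC sampling. In~\eqref{eq:total} the derivative bound $\Gamma$ multiplies only the excess loss, which can be reduced by adding branches and samples while $\Gamma$ stays fixed.

The proof uses two lemmas. The first records the regularity of $u$. Put $\vartheta_i=h/\sqrt{T-t_i}$, so that $h/\sqrt T\le\vartheta_i\le\sqrt h$ and $\sum_{i<N}\vartheta_i\le2\sqrt T$.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{ass:lip}, $|\nabla u_t|\le CL$ and $\|u_t\|_{t,4}+\|F_t\|_{t,4}\le CM$ for $t\le T$. For $t<T$, the gradient $\nabla u_t$ is Lipschitz and $|\Delta u_t|\le CM/\sqrt{T-t}$ almost everywhere. The local error $c_i=u_i-P_h(u_{i+1}+hF_{i+1})$ satisfies
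\[
\|c_i\|_i^2+h\|\nabla c_i\|_i^2\le CM^2h\vartheta_i^2.
\]
\end{lemma}
\begin{proof}
See~\ref{app:reg}.
\end{proof}

Let $\bK$ be the closure of $\cK$ under locally uniform convergence. It is convex and translation invariant, and it is compact by the Arzel\`a--Ascoli theorem. Its members satisfy~\eqref{eq:Gamma} in the sense of distributions. For $\phi\in\bK$, the function $P_s\phi$ is a uniform limit of convex combinations of translates of $\phi$. Hence
\begin{equation}\label{eq:inv}
P_s\bK\subset\bK,\qquad s\ge0.
\end{equation}
By compactness and dominated convergence, a distance in $\|\cdot\|_t$ attains its minimum on $\bK$, and this minimum equals the infimum over $\cK$. For $t>0$ we write
\[
\cW_t(r)=t^{-2}\,\E\big[r(X_t)^2|W_t|^2\big].
\]
The second lemma is the main step. The point is that $\Gamma$ does not appear in~\eqref{eq:grad}.

\begin{lemma}\label{lem:proj}
Let $V$ be Lipschitz, let $U^*$ minimize $\|\cdot-V\|_t$ over $\bK$, and put $r=U^*-V$. Let $y$ be Lipschitz with bounded distributional Laplacian. Let $U\in\cK$ and $\delta=\|U-V\|_t^2-\|r\|_t^2$. Then
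\begin{equation}\label{eq:value}
\|U^*-y\|_t^2\le\|V-y\|_t^2+2\|r\|_t\inf_{\phi\in\cK}\|\phi-y\|_t,\qquad\|U-U^*\|_t^2\le\delta.
\end{equation}
If $t>0$, then also
\begin{align}
\|\nabla(U^*-y)\|_t^2&\le2\|\nabla(V-y)\|_t^2+2\|r\|_t\|\Delta y\|_t+2\cW_t(r),\label{eq:grad}\\
\|\nabla(U-U^*)\|_t^2&\le4\Gamma\sqrt\delta+\cW_t(U-U^*).\label{eq:interp}
\end{align}
\end{lemma}
\begin{proof}
We drop the subscript $t$ and put $e=U^*-y$ and $v=V-y$, so that $r=e-v$. By convexity,
\begin{equation}\label{eq:vi}
\langle r,\phi-U^*\rangle\ge0,\qquad\phi\in\bK.
\end{equation}
Thus $\|e\|^2=\|v\|^2-\|r\|^2+2\langle r,e\rangle\le\|v\|^2+2\langle r,\phi-y\rangle$ for each $\phi\in\cK$. Moreover, $\delta=\|U-U^*\|^2+2\langle r,U-U^*\rangle\ge\|U-U^*\|^2$. This proves~\eqref{eq:value}.

Now let $t>0$. If $\chi$ and $\psi$ are Lipschitz and $\Delta\psi$ is bounded, then Gaussian integration by parts, conditionally on $\eta$, gives
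\begin{equation}\label{eq:ibp}
-\langle\chi,\Delta\psi\rangle=\E\big[\big(\nabla\chi(X_t)-\chi(X_t)W_t/t\big)\cdot\nabla\psi(X_t)\big].
\end{equation}
By~\eqref{eq:inv} we may take $\phi=P_sU^*$ in~\eqref{eq:vi}. As $s\downarrow0$,
\[
\frac{P_sU^*-U^*}{s}=\frac1{2s}\int_0^sP_\tau\Delta U^*\dd\tau\longrightarrow\frac12\Delta U^*
\]
boundedly and almost everywhere. Since $X_t$ has a density, it follows that
\[
\langle r,\Delta U^*\rangle\ge0,\qquad\text{and hence}\qquad-\langle r,\Delta e\rangle\le\|r\|\,\|\Delta y\|.
\]
Apply~\eqref{eq:ibp} with $\chi=r$ and $\psi=e$, and use $\nabla r=\nabla e-\nabla v$. We obtain
\[
\|\nabla e\|^2\le\|\nabla e\|\big(\|\nabla v\|+\cW_t(r)^{1/2}\big)+\|r\|\,\|\Delta y\|,
\]
and Young's inequality gives~\eqref{eq:grad}.

Finally, let $w=U-U^*$, so that $|\Delta w|\le2\Gamma$. Taking $\chi=\psi=w$ in~\eqref{eq:ibp} gives $\|\nabla w\|^2\le2\Gamma\sqrt\delta+\|\nabla w\|\,\cW_t(w)^{1/2}$, which implies~\eqref{eq:interp}.
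\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Put $\Lambda=d+\log(N\Gamma)$. We fix $\kappa\in(0,1]$ at the end of the proof, depending only on $T$ and $C_f$. We take $C_0$ so large that~\eqref{eq:Ncond} implies $h\le\Lambda h\le\kappa$. Constants written $C$ do not depend on $\kappa$, while $C_\kappa$ may. Let
\begin{gather*}
e_i=U_i-u_i,\qquad a_i=\|e_i\|_i^2,\qquad b_i=h\|\nabla e_i\|_i^2\quad(i\ge1),\qquad b_0=0,\\
q_i=\big\|f(t_{i+1},\cdot,U_{i+1},\nabla U_{i+1})-F_{i+1}\big\|_{i+1}.
\end{gather*}
Then $a_N=b_N=0$, and by Assumption~\ref{ass:lip},
\begin{equation}\label{eq:q}
hq_i^2\le2C_f^2(ha_{i+1}+b_{i+1}).
\end{equation}
The function $\xi_{i+1}$ is the sum of a Lipschitz function and a bounded one, so $V_i$ is Lipschitz. Let $U_i^*$ minimize $\|\cdot-V_i\|_i$ over $\bK$, and put $r_i=U_i^*-V_i$ and $\rho_i=\|r_i\|_i$.

\emph{Step 1: the target.} Let $v_i=V_i-u_i=P_h(\xi_{i+1}-u_{i+1}-hF_{i+1})-c_i$. By~\eqref{eq:bessel} and Lemma~\ref{lem:reg},
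\[
\big(\|v_i\|_i^2+h\|\nabla v_i\|_i^2\big)^{1/2}\le\sqrt{a_{i+1}}+hq_i+CM\sqrt h\,\vartheta_i.
\]
We square and use $(A+B)^2\le(1+s)A^2+(1+1/s)B^2$, first with $s=\vartheta_i$ and then with $s=h/\kappa$. This yields
\begin{equation}\label{eq:target}
\|v_i\|_i^2+h\|\nabla v_i\|_i^2\le(1+C_\kappa\vartheta_i)a_{i+1}+4\kappa hq_i^2+CM^2h\vartheta_i.
\end{equation}

\emph{Step 2: the weighted terms.} Let $G$ be standard Gaussian in $\R^d$. Since $\E e^{|G|^2/4}=2^{d/2}$,
\[
\E\big[|G|^4\mathbf 1_{\{|G|^2>32\Lambda\}}\big]\le C2^{d/2}e^{-4\Lambda}\le C(N\Gamma)^{-4}.
\]
Split the expectation defining $\cW_{t_i}$ according to whether $|W_{t_i}|^2\le32\Lambda t_i$, and use the Cauchy--Schwarz inequality on the complement. For $i\ge1$ and every $r$ with $\|r\|_{i,4}\le C\Gamma M$, we get
\begin{equation}\label{eq:tail}
h\,\cW_{t_i}(r)\le\frac{C}{i+1}\big(\Lambda\|r\|_i^2+M^2h^2\big).
\end{equation}
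This applies to $U_i-U_i^*$, which is bounded by $2\Gamma$. It applies to $r_i$ because
\begin{equation}\label{eq:xi}
\|V_i\|_{i,4}\le\|\xi_{i+1}\|_{i+1,4}\le C(\Gamma+M).
\end{equation}

\emph{Step 3: the exact projection.} Put $E_i=\|U_i^*-u_i\|_i^2+\frac h2\|\nabla(U_i^*-u_i)\|_i^2$, omitting the second term if $i=0$. Lemma~\ref{lem:proj} with $y=u_i$, Lemma~\ref{lem:reg} and~\eqref{eq:tail} give
\begin{equation}\label{eq:Ei}
E_i\le\|v_i\|_i^2+h\|\nabla v_i\|_i^2+CJ_i,\qquad J_i=\rho_i(\cA+M\vartheta_i)+\frac{\Lambda\rho_i^2+M^2h^2}{i+1}.
\end{equation}
If $i\le N-2$, then $P_hU_{i+1}\in\bK$ by~\eqref{eq:inv}. Therefore
\[
\rho_i\le\|P_hU_{i+1}-V_i\|_i\le h(CM+q_i).
\]
Young's inequality and $\Lambda h\le\kappa$ now show that $J_i\le C\kappa hq_i^2+C_\kappa s_i$, where
\[
s_i=h(M\cA+\cA^2)+M^2h\vartheta_i+\frac{\Lambda M^2h^2}{i+1},\qquad i\le N-2.
\]
If $i=N-1$, then $v_i=-c_i$ and $\vartheta_i=\sqrt h$, so $\rho_i\le\cA+\|c_i\|_i\le\cA+CMh$. The same bound on $J_i$ then holds with $s_{N-1}=\cA^2+M^2h$. By~\eqref{eq:Ncond},
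\begin{equation}\label{eq:sums}
\sum_{i<N}s_i\le C\big(M^2/N+M\cA+\cA^2\big).
\end{equation}

\emph{Step 4: the recursion.} By~\eqref{eq:value}, $a_i\le(1+1/N)\|U_i^*-u_i\|_i^2+(N+1)\delta_i$. For $i\ge1$, \eqref{eq:interp} and~\eqref{eq:tail} give
\[
b_i\le2h\|\nabla(U_i^*-u_i)\|_i^2+8h\Gamma\sqrt{\delta_i}+C\Lambda\delta_i+Cs_i.
\]
Put $\tilde s_i=s_i+N\delta_i+h\Gamma\sqrt{\delta_i}$. Since $\Lambda\le N/T$, these bounds together with~\eqref{eq:target} and~\eqref{eq:Ei} imply
\[
a_i+\tfrac14b_i\le(1+1/N)E_i+C\tilde s_i\le(1+C_\kappa\vartheta_i)a_{i+1}+C\kappa hq_i^2+C_\kappa\tilde s_i.
\]
In view of~\eqref{eq:q}, we can fix $\kappa$ so that $C\kappa hq_i^2\le\frac18(ha_{i+1}+b_{i+1})$. Then $A_i=a_i+b_i/8$ satisfies
\[
A_i+\tfrac18b_i\le(1+C_\kappa\vartheta_i)A_{i+1}+C_\kappa\tilde s_i,\qquad A_N=0.
\]
As $\sum_i\vartheta_i\le2\sqrt T$, the discrete Gronwall inequality bounds $\max_iA_i$ by $C_\kappa\sum_i\tilde s_i$. Summing the recursion over $i$ gives the same bound for $\sum_ib_i$. With~\eqref{eq:sums}, this is~\eqref{eq:total}.
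\end{proof}

\section{Generalization error and sample size}\label{sec:gen}
Fix a base class $\cB\subset\cB_{S,\Gamma}$ and let $\cK$ be its convex hull. For $U_i\in\cN_n$ the excess loss splits as
\begin{equation}\label{eq:split}
\delta_i=\underbrace{\cL_i(U_i)-\inf_{\cN_n}\cL_i}_{\text{generalization and optimization}}+\ \underbrace{\inf_{\cN_n}\cL_i-\inf_{\cK}\cL_i}_{\text{finite width}}.
\end{equation}

\subsection{The convergence rate under MC sampling}
At step $i$ we draw $m$ independent copies $(x_j,x_j')$ of $(X_{t_i},X_{t_{i+1}})$, independently of the other steps. We then choose, measurably, any $U_i\in\cN_n$ whose empirical risk
\[
\cL_i^{(m)}(\phi)=\frac1m\sum_{j=1}^m|\xi_{i+1}(x_j')-\phi(x_j)|^2
\]
is within $\opt\ge0$ of the infimum over $\cN_n$. The architecture is the same at every step.

\begin{theorem}\label{thm:mc}
Under Assumption~\ref{ass:lip} and condition~\eqref{eq:Ncond}, this scheme satisfies
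\[
\E[\cE]\le C\Big(\frac{M^2}N+M\cA+\cA^2+N^2\bar\delta+\Gamma\sqrt{\bar\delta}\Big),
\]
where
\[
\bar\delta=\frac{\Gamma^2}n+\frac{\Gamma(\Gamma+M)(S+d)^3}{\sqrt m}+\opt.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:total} and Jensen's inequality, it suffices to show $\E\delta_i\le C\bar\delta$. We condition on $U_{i+1}$.

Let $\phi=\sum_k\lambda_k\phi_k\in\cK$, and let $\tilde\phi\in\cN_n$ be the mean of $n$ independent draws from the $\phi_k$ with probabilities $\lambda_k$. Then $\E\|\tilde\phi-V_i\|_i^2\le\|\phi-V_i\|_i^2+\Gamma^2/n$. So the second term of~\eqref{eq:split} is at most $\Gamma^2/n$.

A sigmoidal feedforward network with $p$ parameters and $k$ units has pseudo-dimension $O(p^2k^2)$, see~\cite{karpinski1997} and~\cite[Theorem~14.2]{anthony1999}. Hence $\cB$ has pseudo-dimension at most $D=C(S+d)^6$. For every probability measure $Q$ and $0<s\le1$, it can be covered by $(C/s)^{CD}$ balls of radius $s\Gamma$ in $L^2(Q)$~\cite[Theorem~2.6.7]{vaart1996}. Given numbers $\sigma_j$, take $Q$ proportional to the measure with mass $\sigma_j^2$ at $x_j$. For independent random signs $\epsilon_j$, Dudley's entropy bound gives
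\begin{equation}\label{eq:rad}
\E_\epsilon\sup_{\phi\in\cB}\Big|\frac1m\sum_j\epsilon_j\sigma_j\phi(x_j)\Big|\le C\Gamma\Big(\frac1m\sum_j\sigma_j^2\Big)^{1/2}\sqrt{\frac Dm}.
\end{equation}
The left side is unchanged if $\cB$ is replaced by its convex hull $\cK$.

The first term of~\eqref{eq:split} is at most $\opt$ plus twice the largest deviation, over $\phi\in\cK$, of the sample mean of $\phi(x_j)^2-2\xi_{i+1}(x'_j)\phi(x_j)$ from its expectation. After symmetrization, the product term is bounded by~\eqref{eq:rad} with $\sigma_j=\xi_{i+1}(x_j')$, together with~\eqref{eq:xi}. The square is $2\Gamma$-Lipschitz on $[-\Gamma,\Gamma]$, so the contraction principle~\cite[Theorem~4.12]{ledoux1991} reduces the other term to~\eqref{eq:rad} with $\sigma_j=1$. The expected deviation is therefore at most $C\Gamma(\Gamma+M)\sqrt{D/m}$.
\end{proof}

The sampling term does not depend on $n$, so additional branches require no additional data.

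\begin{Corollary}\label{cor:shallow}
Fix an equation satisfying Assumption~\ref{ass:lip}, and use the networks with one hidden layer of example (a). Suppose that $N,R\to\infty$ with $\log R=o(N/\log N)$, and that $n$, $m$ and $\opt$ are chosen so that $(N^2+R^6)\bar\delta\to0$. Then $\E[\cE]\to0$.
\end{Corollary}
\begin{proof}
Condition~\eqref{eq:Ncond} eventually holds, so we need only show $\cA\to0$. Let $\varepsilon>0$. For each $t\in[0,T]$ there is a network $\phi$ with one hidden layer and $\|\phi-u_t\|_t<\varepsilon$, because these networks are dense in $L^2$ of any finite measure~\cite{hornik1991}. The map $t\mapsto\|\phi-u_t\|_t$ is continuous, so finitely many networks serve for all $t$. They belong to $\cK$ once $R$ is large.
\end{proof}

\subsection{Breaking the curse of dimensionality}
Consider now one equation for each dimension $d$. We suppose throughout this subsection that Assumption~\ref{ass:lip} holds with $T$ and $C_f$ independent of $d$ and with $M$ bounded by a polynomial in $d$.

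\begin{Assumption}\label{ass:approx}
There is a polynomial $p$ such that for all $d$ and $\varepsilon\in(0,1)$ one can find $S,\Gamma\le p(d,\varepsilon^{-1})$ with
\[
\sup_{0\le t<T}\ \inf_{\phi\in\cB_{S,\Gamma}}\|\phi-u_t\|_t\le\varepsilon.
\]
\end{Assumption}
This concerns the solution alone and does not refer to the scheme. The gradients of the approximating networks need not be close to $\nabla u$.

\begin{theorem}\label{thm:cod}
Under Assumption~\ref{ass:approx} there is a polynomial $q$ with the following property. For all $d$ and $\varepsilon\in(0,1)$ there are $N,S,\Gamma\le q(d,\varepsilon^{-1})$ such that DS with base class $\cB_{S,\Gamma}$ and MC sampling satisfies $\E[\cE]\le\varepsilon$ whenever
\[
n\ge q(d,\varepsilon^{-1}),\qquad m\ge q(d,\varepsilon^{-1}),\qquad\opt\le1/q(d,\varepsilon^{-1}).
\]
The same holds for any smaller base classes, such as those of examples (a) and (b), for which Assumption~\ref{ass:approx} remains true.
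\end{theorem}
\begin{proof}
Let $C\ge1$ be the constant of Theorem~\ref{thm:mc}. First choose $S$ and $\Gamma$ so that $\cA\le\varepsilon/(6CM)$. Next choose $N\ge3CM^2/\varepsilon$ satisfying~\eqref{eq:Ncond}. Finally choose $n$, $m$ and $\opt$ so that $N^2\bar\delta+\Gamma\sqrt{\bar\delta}\le\varepsilon/(3C)$. Each choice is polynomial in $d$, $\varepsilon^{-1}$ and the earlier choices.
\end{proof}

By Markov's inequality, replacing $\varepsilon$ by $\varepsilon\rho$ gives $\cE\le\varepsilon$ with probability at least $1-\rho$. The next result deduces Assumption~\ref{ass:approx} from conditions on the data. It adapts the multilevel Picard construction of~\cite{hutzenthaler2020,hutzenthaler2022,neufeld2024}, with derivative bounds added.

\begin{Proposition}\label{prop:mlp}
Write $w=(w^0,\dots,w^d)$ for $(y,z)$. Suppose there are $c\ge1$ and a polynomial $p_0$ such that for all $d$ and $\varepsilon\in(0,1)$ there exist measurable $\tilde g$ and $\tilde f$ with these properties:
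\begin{enumerate}
\item[(i)] $\tilde g$ and each $\tilde f(t,\cdot)$ are networks whose numbers of neurons, values, and partial derivatives up to order three are bounded by $p_0(d,\varepsilon^{-1})$;
\item[(ii)] $|\tilde f(t,x,w)-\tilde f(t,x,\bar w)|\le\sum_{\nu=0}^d\ell_\nu|w^\nu-\bar w^\nu|$, where $\ell_\nu\ge0$ and $\sum_\nu\ell_\nu\le c$;
\item[(iii)] $|g(x)-\tilde g(x)|+|f(t,x,w)-\tilde f(t,x,w)|\le\varepsilon(1+|x|+|w|)^c$.
\end{enumerate}
Then Assumption~\ref{ass:approx} holds, and so does the conclusion of Theorem~\ref{thm:cod} for $\cB_{S,\Gamma}$.
\end{Proposition}
\begin{proof}
See~\ref{app:mlp}.
\end{proof}

\section{Counterexamples}\label{sec:examples}
We show that neither translation invariance nor the last term of~\eqref{eq:total} can be dropped. Both examples use trigonometric functions. We take $d=T=1$ and $\eta$ uniform on $[0,2\pi]$. Then $X_t$ is uniform modulo $2\pi$, so the expectation of a $2\pi$-periodic function is its mean over a period.

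\subsection{A class without translation invariance}
Let $g(x)=\cos x$ and $f(t,x,y,z)=|z+\sin x|+\frac12\cos x$. The solution is $u(t,x)=\cos x$.

\begin{theorem}\label{thm:cfl}
For every sufficiently large $N$ there is a convex class $\cK_N$ that contains this solution and satisfies~\eqref{eq:Gamma} with $\Gamma^2=O(N\log^3N)$, such that DS with exact minimization of each $\cL_i$ over $\cK_N$ has $\|U_0-u_0\|_0\ge1$.
\end{theorem}
\begin{proof}
Choose an even integer $\omega$ with $100N\log N\le\omega^2\le200N\log N$. Put $\alpha=h\omega/2$, which tends to zero, and let
\[
\chi(x)=1+\alpha\cos\omega x,\qquad\cK_N=\{a\chi+b\cos:\ 0\le a,b\le1\}.
\]
Then~\eqref{eq:Gamma} holds with $\Gamma=3+\alpha\omega^2$, which has the stated order. Write $U_i=a_i\chi+b_i\cos$. The functions $\chi$ and $\cos$ are orthogonal, so $a_i$ is the point of $[0,1]$ nearest to $\langle V_i,\chi\rangle/(1+\alpha^2/2)$. Moreover,
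\[
\langle V_i,\chi\rangle=a_{i+1}\langle P_h\chi,\chi\rangle+h\langle P_h\psi,\chi\rangle,\qquad\psi(x)=\big|(1-b_{i+1})\sin x-a_{i+1}\alpha\omega\sin\omega x\big|.
\]
Averaging $\psi(x)$ and $\psi(x+\pi)$ shows that $\psi$ has mean at least $\frac2\pi\max\{1-b_{i+1},a_{i+1}\alpha\omega\}$. Also $\langle P_h\chi,\chi\rangle\ge1$ and $\chi\ge1-\alpha$. For large $N$ it follows that
\begin{equation}\label{eq:growth}
a_i\ge\min\Big\{1,\ \frac{a_{i+1}+\frac h2\max\{1-b_{i+1},\,a_{i+1}\alpha\omega\}}{1+\alpha^2/2}\Big\}.
\end{equation}
The first step gives $b_{N-1}=e^{-h/2}(1+h/2)\le1-h^2/10$, so $a_{N-2}\ge h^3/40$. Since $h\alpha\omega/2=\alpha^2$, \eqref{eq:growth} also gives $a_i\ge\min\{1,e^{\alpha^2/4}a_{i+1}\}$. For large $N$ we have $e^{(N-2)\alpha^2/4}\ge N^4$. Hence $a_0=1$, and $\|U_0-u_0\|_0\ge\|\chi\|_0\ge1$.
\end{proof}
Here $\cA=0$, all $\delta_i$ vanish, and~\eqref{eq:Ncond} holds. For general convex classes, a restriction of the type $\Gamma^2\ll N$ is therefore necessary up to logarithms.

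\subsection{A small excess loss with a wrong gradient}
\begin{Proposition}\label{prop:ripple}
Let $f=|z|$ and $g=0$, so that $u=0$. Let $\Gamma\ge N$ be an integer, and let $\cK$ be the admissible set of all $C^2$ functions satisfying~\eqref{eq:Gamma}. There are $U_i\in\cK$ with $\delta_i\le9/\Gamma^2$ for all $i$ and $\|U_0-u_0\|_0\ge1/\pi$.
\end{Proposition}
\begin{proof}
Take $U_i(x)=k_i+\Gamma^{-1}\cos\Gamma x$, where $k_i=\frac2\pi(N-1-i)h$. Then $V_{N-1}=0=k_{N-1}$, and for $i\le N-2$,
\[
V_i-k_i=P_h\Big(\Gamma^{-1}\cos\Gamma x+h\big(|\sin\Gamma x|-2/\pi\big)\Big).
\]
The function in parentheses has norm at most $2$ and contains only frequencies of size at least $\Gamma$. So $\|V_i-k_i\|_i\le2e^{-h\Gamma^2/2}\le2/\Gamma$, and $\delta_i\le\|U_i-V_i\|_i^2\le9/\Gamma^2$. Finally, $\|U_0\|_0\ge k_0\ge1/\pi$.
\end{proof}
With $\Gamma=N^2$, every term of~\eqref{eq:total} except the last tends to zero. An accuracy $\delta_i\ll\Gamma^{-2}$ is thus needed in general, and the bound of~\cite{ouyang2024} for DBDP, which has no such term, does not carry over to DS.

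\section{Conclusion}\label{sec:conclusion}
For heat equations with Lipschitz data, an accurate least squares fit over a convex, translation invariant class of networks also has an accurate gradient. This removes the restriction $\Gamma^2\ll N$ from the analysis of DS. It also allows the base class, the time step and the sample size to be chosen one after the other, which gives polynomial bounds in the dimension under Assumption~\ref{ass:approx}.

The polynomial exponents have not been optimized, and we assume that the empirical risk is minimized to the stated tolerance. Variable diffusion coefficients, untruncated quadratic Hamiltonians and the cost of training remain open. Since Theorem~\ref{thm:total} does not depend on how the points are drawn, any QMC bound on the excess loss can be inserted in it directly.

\appendix
\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
We use the singular Gronwall inequality~\cite[Lemma~7.1.1]{henry1981} in the following form. If $D\ge0$ is bounded and measurable and
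\begin{equation}\label{eq:henry}
D(t)\le A(T-t)^{-1/2}+K\int_t^T(s-t)^{-1/2}D(s)\dd s,\qquad t<T,
\end{equation}
then $D(t)\le C(K,T)A(T-t)^{-1/2}$.

Fix $a\in\R^d$ and write $\partial_a\phi=\phi(\cdot+a)-\phi$. The function $D(t)=\sup|\partial_au_t|+\sup|\partial_a\nabla u_t|$ is bounded, and $|\partial_aF_t|\le L|a|+C_fD(t)$. Apply $\partial_a$ to~\eqref{eq:mild} with final time $T$. By~\eqref{eq:bessel} we have $|\nabla P_s\phi|\le s^{-1/2}\sup|\phi|$, so~\eqref{eq:henry} holds with $A=CL|a|$ and $K=C$. Consequently,
\begin{equation}\label{eq:lipF}
\Lip(\nabla u_t)+\Lip(F_t)\le CL/\sqrt{T-t}.
\end{equation}
This gives the bound on $\Delta u_t$, since $dL\le M$. Inserting~\eqref{eq:lipF} into~\eqref{eq:mild} gives $|\nabla u_t|\le CL$. It follows that $\|F_t\|_{t,4}\le CM+C_f\|u_t\|_{t,4}$, while~\eqref{eq:mild} gives $\|u_t\|_{t,4}\le CM+\int_t^T\|F_s\|_{s,4}\dd s$. Gronwall's inequality yields the fourth moment bounds.

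Let $t_i\le s\le t=t_{i+1}$. From~\eqref{eq:mild} and the bounds above,
\[
\big(\E|u_s(X_s)-u_t(X_t)|^2\big)^{1/2}\le CL\sqrt{dh}+CMh.
\]
If $i\le N-2$, then $T-t\ge(T-t_i)/2$. Differentiating~\eqref{eq:mild} and using~\eqref{eq:lipF}, we get
\[
\big(\E|\nabla u_s(X_s)-\nabla u_t(X_t)|^2\big)^{1/2}\le CL\sqrt{dh/(T-t_i)}.
\]
This also holds for $i=N-1$, because $|\nabla u|\le CL$. By Assumption~\ref{ass:lip}, the $L^2$ norm of $F_s(X_s)-F_t(X_t)$ is then at most $CM\sqrt{h/(T-t_i)}$. Since
\[
c_i=\int_{t_i}^{t_{i+1}}\big(P_{s-t_i}F_s-P_hF_{i+1}\big)\dd s,
\]
we obtain $\|c_i\|_i\le CM\sqrt h\,\vartheta_i$.

For the gradient, $|\nabla c_i|\le\int_{t_i}^{t_{i+1}}\Lip(F_s)\dd s+h\Lip(P_hF_{i+1})$. By~\eqref{eq:lipF}, the integral is at most $CL\vartheta_i$, and so is the second term when $i\le N-2$. The function $F_T$ is the sum of a $CL$-Lipschitz function and a function bounded by $CL$. Hence $h\Lip(P_hF_T)\le CL\sqrt h=CL\vartheta_{N-1}$. \qed

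\section{Proof of Proposition~\ref{prop:mlp}}\label{app:mlp}
Here $C$ may also depend on $c$, and $Q\ge1$ denotes a quantity bounded by a polynomial in $(d,\varepsilon^{-1})$.

\emph{A random fixed point map.} Let $G$ be standard Gaussian in $\R^d$ and let $\zeta$ be independent and uniform on $(0,1)$. For $t<T$ put
\[
\tau=(T-t)\zeta^2,\qquad x'=x+\sqrt\tau\,G,\qquad x''=x+\sqrt{T-t}\,G.
\]
For a field $w$ with values in $\R^{1+d}$, independent of $(G,\zeta)$, define
\[
\cT w(t,x)=\Big(\tilde g(x''),\frac{\tilde g(x'')-\tilde g(x)}{\sqrt{T-t}}\,G\Big)+2\sqrt{T-t}\,\tilde f\big(t+\tau,x',w(t+\tau,x')\big)\,(\sqrt\tau,G).
\]
The density of $\tau$ is $1/(2\sqrt{(T-t)\tau})$. By~\eqref{eq:mild}, $v=(u,\nabla u)$ is a fixed point of $\E\cT$ when $\tilde f$ and $\tilde g$ are replaced by $f$ and $g$.

Let $\|w\|_*^2=\sup_{t<T,x,\nu}e^{\beta t}\E|w^\nu(t,x)|^2$. By (ii) and Minkowski's inequality,
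\[
\|\cT w-\cT\bar w\|_*^2\le C\sup_t\big[(T-t)\E e^{-\beta\tau}\big]\|w-\bar w\|_*^2\le C\beta^{-1/2}\|w-\bar w\|_*^2.
\]
Fix $\beta=\beta(T,c)$ so that the last constant is $12^{-2}$. By (i), $A=\|\cT0\|_*\le Q$. So $\E\cT$ has a bounded deterministic fixed point $\tilde v$ with $\|\tilde v\|_*\le2A$.

\emph{The effect of changing the data.} The weight $\varpi(x)=(d+|x|^2)^{c/2}$ satisfies $\E[\varpi(x+\sqrt s\,G)(1+|G_\nu|)]\le C\varpi(x)$ for $s\le T$. Lemma~\ref{lem:reg} implies $|v(t,x)|\le CM(1+|x|)$. Subtract the two fixed point equations and use (ii) and (iii). The bounded function
\[
D(t)=\sup_{x,\nu}|v^\nu(t,x)-\tilde v^\nu(t,x)|/\varpi(x)
\]
then satisfies~\eqref{eq:henry} with leading coefficient $C\varepsilon M^c$. Inserting the resulting bound in the equation for the component $\nu=0$, which has no singular factor, gives
\begin{equation}\label{eq:pert}
|u(t,x)-\tilde v^0(t,x)|\le C\varepsilon M^c\varpi(x).
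\end{equation}

\emph{Multilevel approximation.} Write $\operatorname{avg}_J$ for the mean of $J$ independent copies. Set $w_0=0$ and
\[
w_k=\operatorname{avg}_{4^k}(\cT0)+\sum_{l=1}^{k-1}\operatorname{avg}_{4^{k-l}}\big(\cT w_l-\cT w_{l-1}\big),
\]
where the two terms of each difference share $(G,\zeta)$. Then $\E w_k=\E\cT w_{k-1}$. Bounding bias and variance separately, we find that $e_k=\|w_k-\tilde v\|_*$ satisfies
\[
e_k\le\frac{e_{k-1}}{12}+2^{-k}A+\frac1{12}\sum_{l=1}^{k-1}2^{l-k}(e_l+e_{l-1}).
\]
Since $\frac43+\frac73\sum_{j\ge1}(2/3)^j=6$, induction gives $e_k\le2A(3/4)^k$. Thus $e_k\le\varepsilon$ for some $k=O(\log(2d/\varepsilon))$.

\emph{Size and derivatives.} For fixed $t$, each realization of $w_k(t,\cdot)$ is built from affine maps and copies of $\tilde g$ and $\tilde f(s,\cdot)$, so its components are networks. The number $n_k$ of copies obeys $n_0=0$ and
\[
n_k\le3\cdot4^k+\sum_{l=1}^{k-1}4^{k-l}(2+n_l+n_{l-1}),
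\]
whence $n_k\le20^k$. By (i), $|w_k^0|\le kQ$. Put
\[
D_1(w)=\sup_{t,\nu}\big(\E\sup_x|\nabla w^\nu(t,x)|^2\big)^{1/2},\qquad D_2(w)=\sup_{t,\nu}\E\sup_x|\Delta w^\nu(t,x)|.
\]
The chain rule, (i) and (ii) give
\[
D_1(\cT w)\le Q+CD_1(w),\qquad D_2(\cT w)\le Q\big(1+D_1(w)^2\big)+CD_2(w).
\]
Here the second and third derivatives of $\tilde g$ control the difference quotient in $\cT$. As $D_j(w_k)\le2\sum_{l<k}D_j(\cT w_l)$, induction yields $D_1(w_k)\le C^kQ$ and $D_2(w_k)\le C^kQ^3$ for a larger $C$. For our choice of $k$, all these bounds are polynomial in $(d,\varepsilon^{-1})$.

Finally, $\E\|w_k^0(t,\cdot)-\tilde v^0(t,\cdot)\|_t^2\le\varepsilon^2$. By Markov's inequality, some realization meets this bound and the two derivative bounds simultaneously, up to a factor $4$. That realization belongs to $\cB_{S,\Gamma}$ with polynomial $S$ and $\Gamma$ that do not depend on $t$. By~\eqref{eq:pert}, its distance from $u_t$ is at most $\varepsilon$ times a polynomial in $d$. Rescaling $\varepsilon$ proves Assumption~\ref{ass:approx}. \qed

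\end{document}
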